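# Short Proofs for Discounted Deterministic Markov Decision Processes and Discounted All-Pairs Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Madani, Thorup and Zwick that a Deterministic Markov Decision Process (DMDP) with $n$ states, $m$ actions, real costs and a single discount factor $0<\lambda<1$ can be solved using $O(mn)$ arithmetic operations and comparisons. The algorithm is theirs. We derive its correctness from one identity between path costs and one contraction inequality, with no auxiliary graph and no reweighting. In the same setting, we reduce the Discounted All-Pairs Shortest Paths (DAPSP) problem to one DMDP and $n$ runs of Dijkstra's algorithm. This replaces their randomized $\tilde O(m^{1/2}n^2)$-time algorithm by a simpler, deterministic, $O(mn+n^2\log n)$-time one.

## 1 Introduction

In a Markov decision process, a controller moves between states by choosing actions, and pays for each action taken. Under the *discounted* criterion, a payment made after $i$ steps has weight $\lambda^i$, where $0<\lambda<1$. The theory goes back to Bellman [2]; see Puterman [13] for a modern account. When the outcome of every action is certain, the process is a DMDP. Solving it amounts to finding a cheapest infinite path from each vertex of a directed graph with $n$ vertices and $m$ edges.

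The undiscounted counterpart is the minimum mean cycle problem, which Karp [9] solved in $O(mn)$ time. For discounted DMDPs, Andersson and Vorobyov [1] obtained an $O(mn^2)$ bound. Madani, Thorup and Zwick [12] then reached $O(mn)$ with a discounted form of Karp's algorithm. Their central result, Theorem 4.1, states that a certain maximum of ratios bounds the value of every vertex from above, and is exact somewhere on each optimal cycle. (Theorem numbers and comparisons refer to the conference version of [12].)

Their proof adds a sink to the graph, reweights the edges by a potential, and translates the ratios into the new costs. To prove exactness, it tunes the potential of the sink to the given cycle, extends two paths around that cycle, and deletes cycles repeatedly until a contradiction appears. We know of no earlier simplification of this argument.

We prove the same theorem, for the same algorithm, directly. The upper bound holds because the cost of a path containing a cycle is a *convex combination* of the cost of skipping the cycle and the cost of staying on it forever. Exactness holds because the *minimum signed error* $\varepsilon_k$ of value iteration on an optimal cycle satisfies $\varepsilon_{k+1}\le\lambda\varepsilon_k$. Each argument takes a few lines. The second constructs no paths, and it identifies a vertex at which the bound is exact.

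The outline, namely deleting a cycle for one direction and moving along an optimal cycle for the other, comes from [9] and [12]. In the undiscounted case, Madani [11] also tracks extreme values of value iteration around an optimal cycle, and both he and Chaturvedi and McConnell [3] examine the cycles of a best $n$-edge path. The contraction inequality is textbook material [13]. Our contribution is the pair of arguments above, which make the rest of the machinery unnecessary.

We also treat the DAPSP problem. Madani, Thorup and Zwick solved it in randomized $\tilde O(m^{1/2}n^2)$ time, using a doubled graph, sampling and lower envelopes of lines. They asked whether $\tilde O(mn)$ is possible. The best later bound we know is the deterministic $\tilde O(n^{3/2}m^{3/4})$ bound of Karczmarz [8]. We obtain $O(mn+n^2\log n)$, which answers the question under the usual convention $m\ge n$.

The method is Johnson's [7]: compute one potential, then run Dijkstra's algorithm [5] $n$ times. Dijkstra's algorithm with discounted reduced costs was already used by Dadush, Koh, Natura and Végh [4, Section 4.3] as a subroutine for solving DMDPs; see also Madani [10]. What we add is that the DMDP values of the strongly connected components, used in [12] for another purpose, form a suitable potential for all targets at once.

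Throughout, arithmetic operations and comparisons on real numbers take unit time. The discount factor is part of the input, and no time bound depends on it.

## 2 Deterministic Markov decision processes

Let $G=(V,E,c)$ be a directed graph with costs $c:E\to\mathbb R$, and let $0<\lambda<1$. Self-loops are allowed, and paths may repeat vertices. A finite or infinite path $P=\langle v_0,v_1,\dots\rangle$ has cost $c(P)=\sum_i\lambda^i c(v_i,v_{i+1})$. Every such cost is at most $M=\max_e|c(e)|/(1-\lambda)$ in absolute value. If $P$ is a finite path with $|P|$ edges and $Q$ starts where $P$ ends, then

$$c(PQ)=c(P)+\lambda^{|P|}c(Q). \tag{1}$$

We call $G$ a DMDP if every vertex has an outgoing edge; in particular, $m\ge n$. The *value* $x(u)$ is the infimum of the costs of infinite paths from $u$. A *strategy* picks one outgoing edge at each vertex. It is *optimal* if following it from any vertex $u$ costs $x(u)$. To *solve* the DMDP is to find all values and an optimal strategy.

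For $f:V\to\mathbb R$, define

$$(Tf)(u)=\min_{v:(u,v)\in E}\ \bigl(c(u,v)+\lambda f(v)\bigr).$$

The operator $T$ is monotone, and applying it takes $O(m)$ time. An edge $(u,v)$ is *optimal* if $x(u)=c(u,v)+\lambda x(v)$. A cycle is *optimal* if all its edges are. The next lemma is standard.

**Lemma 2.1.** *In a DMDP we have $Tx=x$, so every vertex has an optimal outgoing edge. A strategy consisting of optimal edges is optimal. For every optimal edge $(u,v)$ and every $f:V\to\mathbb R$,*

$$(Tf)(u)-x(u)\ \le\ \lambda\bigl(f(v)-x(v)\bigr). \tag{2}$$

*Proof.* Splitting off the first edge of an infinite path gives $Tx=x$. If a $k$-edge path $P$ from $u$ to $v$ consists of optimal edges, then $x(u)=c(P)+\lambda^kx(v)$. Letting $k\to\infty$ gives the second claim. For (2), subtract $x(u)=c(u,v)+\lambda x(v)$ from $(Tf)(u)\le c(u,v)+\lambda f(v)$. $\square$

## 3 The algorithm for discounted DMDP

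Figure 1 shows the algorithm. By (1) and induction, $d_k(v)$ is the least cost of a $k$-edge path from $v$.

> 1. Set $d_0\leftarrow 0$. For $k=1,\dots,n$, set $d_k\leftarrow Td_{k-1}$.
> 2. For each $v\in V$, set $\displaystyle y_0(v)\leftarrow\max_{0\le k<n}\frac{d_n(v)-\lambda^{n-k}d_k(v)}{1-\lambda^{n-k}}$.
> 3. For $k=1,\dots,n-1$, set $y_k\leftarrow Ty_{k-1}$.
> 4. For each $v\in V$, return $\min_{0\le k<n}y_k(v)$.

*Figure 1: Algorithm DetMDP2 of Madani, Thorup and Zwick.*

The following is Theorem 4.1 of [12], with the vertex in part (ii) made explicit.

**Theorem 3.1.** *Let $G$ be a DMDP with discount factor $0<\lambda<1$.*

*(i) Every vertex $v$ satisfies $y_0(v)\ge x(v)$.*

*(ii) If $C$ is an optimal cycle and $v$ minimizes $d_n(v)-x(v)$ over the vertices of $C$, then $y_0(v)=x(v)$.*

*Proof of (i).* A cheapest $n$-edge path from $v$ repeats a vertex. Write it as $PCQ$, where $C$ is a cycle with $\ell$ edges and $1\le\ell\le n$. Let $C^\infty$ be the path that goes around $C$ forever. Since $c(C)=(1-\lambda^\ell)c(C^\infty)$, expanding both sides by (1) shows that

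$$c(PCQ)=(1-\lambda^\ell)\,c(PC^\infty)+\lambda^\ell\,c(PQ). \tag{3}$$

Both $PC^\infty$ and $PQ$ start at $v$. The first is infinite and the second has $n-\ell$ edges, so

$$d_n(v)\ \ge\ (1-\lambda^\ell)\,x(v)+\lambda^\ell\,d_{n-\ell}(v).$$

Hence the ratio with $k=n-\ell$ in step 2 is at least $x(v)$. $\square$

*Proof of (ii).* Let $\varepsilon_k=\min_{u\in C}\bigl(d_k(u)-x(u)\bigr)$, which may have either sign. Apply (2), with $f=d_k$, to an edge of $C$ that enters a vertex attaining $\varepsilon_k$. This gives $\varepsilon_{k+1}\le\lambda\varepsilon_k$. Therefore, for every $0\le k<n$,

$$d_n(v)-x(v)\ =\ \varepsilon_n\ \le\ \lambda^{n-k}\varepsilon_k\ \le\ \lambda^{n-k}\bigl(d_k(v)-x(v)\bigr).$$

Rearranging, every ratio in step 2 is at most $x(v)$. Together with (i), this gives $y_0(v)=x(v)$. $\square$

As in [12], steps 3 and 4 carry the exact values to the remaining vertices.

**Theorem 3.2.** *A DMDP with real costs and a single discount factor $0<\lambda<1$ can be solved deterministically in $O(mn)$ time.*

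*Proof.* By Theorem 3.1(i) and monotonicity, $y_k=T^ky_0\ge T^kx=x$ for all $k$.

Fix a strategy consisting of optimal edges, and let $u_0,u_1,\dots$ be its path from an arbitrary vertex $u_0$. The vertices $u_0,\dots,u_{n-1}$ include all the vertices of an optimal cycle. By Theorem 3.1(ii), $y_0(u_k)=x(u_k)$ for some $k<n$. Applying (2) $k$ times gives

$$y_k(u_0)-x(u_0)\ \le\ \lambda^k\bigl(y_0(u_k)-x(u_k)\bigr)=0.$$

Thus step 4 returns $x$. One pass over the edges now finds an optimal edge at each vertex, and hence an optimal strategy.

The algorithm applies $T$ fewer than $2n$ times. With the powers of $\lambda$ precomputed, steps 2 and 4 take $O(n^2)=O(mn)$ time. $\square$

## 4 Discounted All-Pairs Shortest Paths

We now allow vertices with no outgoing edge. The *discounted distance* $d(u,w)$ is the infimum of $c(P)$ over all finite paths $P$ from $u$ to $w$, including the empty path when $u=w$. It is $+\infty$ if there is no such path. The infimum need not be attained. A path that attains it is a *shortest path*.

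### 4.1 The potential

By a *component* we mean a strongly connected component of $G$. Delete all edges between components and all vertices that lie on no cycle. What remains is a DMDP. Let $p(u)$ be the value of $u$ in it, and put $p(u)=+\infty$ for the deleted vertices. (This is $d^\infty(u)$ in [12].) By Theorem 3.2 and a linear-time computation of the components [14], we can find $p$ in $O(mn+n)$ time. By Lemma 2.1,

$$p(u)\le c(u,v)+\lambda p(v)<+\infty\qquad\text{for every edge $(u,v)$ inside a component.} \tag{4}$$

**Lemma 4.1.** *If $w$ is reachable from $u$, then $d(u,w)\le p(u)$.*

*Proof.* Assume that $p(u)$ is finite, and take an infinite path of cost $p(u)$ from $u$ inside its component. Every vertex on this path can reach $w$. Follow the path for $k$ edges and then continue to $w$ in any way. The resulting cost is at most $p(u)+2M\lambda^k$. Let $k\to\infty$. $\square$

### 4.2 The algorithm

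Fix a target $w$ and discard the vertices that cannot reach it, whose distances are $+\infty$. Only whole components are discarded. On the remaining graph, run the algorithm of Figure 2. It maintains labels $L(v)$ and orders the vertices of a component by the *key* $\kappa(v)=L(v)-p(v)$. A vertex with $p(v)=+\infty$ is alone in its component and needs no key.

> 1. Set $L(u)\leftarrow p(u)$ for all $u$. Then set $L(w)\leftarrow\min\{p(w),0\}$.
> 2. Process the components $S$ in reverse topological order. While $S$ has an unscanned vertex:
>    - Choose an unscanned $v\in S$ of minimum key, and mark it as scanned.
>    - For each edge $(u,v)$ with $u$ unscanned, whether or not $u\in S$, set $L(u)\leftarrow\min\{L(u),\ c(u,v)+\lambda L(v)\}$.

*Figure 2: Computing the discounted distances to a target $w$.*

**Lemma 4.2.** *On termination, $L(u)=d(u,w)$ for every vertex $u$ that can reach $w$.*

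*Proof.* Initially $L(u)\ge d(u,w)$, by Lemma 4.1 and because $d(w,w)\le0$. Updates preserve this inequality, since $d(u,w)\le c(u,v)+\lambda d(v,w)$.

For the reverse inequality, we show that the final labels satisfy

$$L(u)\le c(u,v)+\lambda L(v)\qquad\text{for every edge }(u,v). \tag{5}$$

As $L(w)\le 0$, applying (5) along any path $P$ from $u$ to $w$ then gives $L(u)\le c(P)$.

Labels only decrease, and the label of a scanned vertex never changes. So if $u$ is scanned after $v$, then (5) is enforced when $v$ is scanned.

Otherwise, the processing order forces $u$ and $v$ to lie in the same component $S$. Keys are never positive, since $L\le p$. By (4), every edge $(a,b)$ inside $S$ therefore satisfies, at all times,

$$c(a,b)+\lambda L(b)-p(a)\ \ge\ \lambda\kappa(b)\ \ge\ \kappa(b). \tag{6}$$

Thus scanning $b$ cannot push a key in $S$ below $\kappa(b)$, and the vertices of $S$ are scanned in nondecreasing order of their final keys. Since $u$ is scanned no later than $v$, we have $L(u)-p(u)=\kappa(u)\le\kappa(v)$. Combining this with (6) for the edge $(u,v)$ gives (5). $\square$

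**Theorem 4.1.** *In a directed graph with real costs and a single discount factor $0<\lambda<1$, all discounted distances can be computed deterministically in $O(mn+n^2\log n)$ time. The same time suffices to determine which pairs have a shortest path, and to represent one for each such pair, using at most one tree per target.*

*Proof.* Compute $p$ once and run the algorithm of Figure 2 for each target. Fibonacci heaps [6] support insertion and decrease-key in $O(1)$ amortized time, and delete-min in $O(\log n)$ amortized time. Each run therefore takes $O(m+n\log n)$ time.

To find the paths to $w$, consider the slacks $s(u,v)=c(u,v)+\lambda d(v,w)-d(u,w)\ge0$ of the edges that were not discarded. A path $P=\langle u=v_0,\dots,v_k=w\rangle$ satisfies

$$c(P)-d(u,w)=\sum_{i<k}\lambda^i s(v_i,v_{i+1})+\lambda^k\bigl(-d(w,w)\bigr).$$

All terms on the right are nonnegative. Hence $P$ is shortest exactly when $d(w,w)=0$ and all its edges have zero slack. If $d(w,w)<0$, there is no shortest path to $w$. Otherwise, a backward search from $w$ along edges of zero slack builds the required tree in $O(m+n)$ time. $\square$

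## 5 Open problems

Both parts of the proof of Theorem 3.1 use the fact that all paths with the same number of edges are discounted equally. Can a comparably short argument give an $\tilde O(mn)$ bound when the discount factor varies from edge to edge? Can the $n^2\log n$ term in Theorem 4.1 be reduced to $n^2$?
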